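\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{On Damping-Induced Self-Recovery with\\ Finitely Many Dashpots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang and Jeon showed that damped, unactuated cyclic variables can return exactly to their initial values when the actuators stop, provided that the damping matrix is a Hessian. We ask when ordinary telescopic dampers produce this self-recovery. A body translates in a convex workspace in $\R^r$, $r\ge2$. It is tied to fixed anchors by finitely many pivoted dashpots whose axes span $\R^r$ and whose rates are arbitrary positive $C^1$ functions of their lengths. If the actuators couple to all $r$ directions, then self-recovery forces every rate to be a nonconstant polynomial, and it requires at least $r+2$ dashpots. Exactly $r+2$ suffice, on a suitable workspace, if and only if the anchors are the vertices of a simplex together with an interior orthocenter. We find all the rates in this case. The anchors can never all lie on an ellipsoid. In the plane, they can be placed on a given nondegenerate conic if and only if it is a hyperbola whose asymptotes meet at a rational multiple of $\pi$. Finally, the positive definite Hessians that dashpots can produce near a point are exactly those of polynomials. For a generic such polynomial of degree $d$, the number of dashpots needed has order $d^{r-1}$.
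\end{abstract}

\section{Introduction}
Many machines consist of actuated parts mounted on a base that is passively damped. When the parts move, the base recoils. If no spring holds the base, one would expect it to end up displaced. With a suitable viscous friction, however, it returns exactly to where it started once the parts have stopped. This is the phenomenon of damping-induced self-recovery.

According to \cite{CJ2}, the effect was first reported by Ruina. Chang and Jeon proved it for one cyclic variable in \cite{CJ1}, and Kotwal, Gerard and Banavar studied it further in \cite{KGB}. For several cyclic variables, Chang and Jeon \cite{CJ2} proved self-recovery when the damping matrix is the Hessian of a suitable function $U$. The Hessian condition is automatic for one variable and restrictive for two or more. In the examples of \cite{CJ2} the damping matrices are specified directly, with no mechanism that generates them.

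We ask whether the condition can be met with the most common damping element. This is the dashpot, a telescopic strut that pivots at both ends and resists changes in its length. Its axis turns as the base moves, so it contributes a rank-one matrix of varying direction. We let the designer choose the number of dashpots, their anchor points, and the dependence of each rate on the stroke. Which designs self-recover?

This paper answers the question for a base that translates in $r\ge2$ dimensions, with finitely many dashpots of positive rate. When the actuators couple to all $r$ directions, self-recovery is equivalent to a functional equation: a sum of radial functions, one centered at each anchor, must be constant (Theorem \ref{thm:criterion}). We then prove four results.
\begin{enumerate}
\item Every rate must be a polynomial that vanishes at zero length. One dashpot of constant rate, at an anchor of its own, therefore rules out self-recovery whatever the others do (Theorem \ref{thm:poly}).
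\item The least number of dashpots is $r+2$, and the minimal designs can be listed. In the plane their anchors are the vertices and the orthocenter of an acute triangle (Theorem \ref{thm:min}).
\item Whether the anchors can be placed on a given quadric is decided by a Dirichlet problem. For conics the answer depends on the rationality of an angle (Theorem \ref{thm:quadric} and Corollary \ref{cor:conic}).
\item Near a point where its Hessian is positive definite, a function $U$ can be realized by dashpots if and only if it is a polynomial. We find the order of the number of dashpots that a generic polynomial needs (Theorem \ref{thm:univ}).
\end{enumerate}
The workspace always lies in the convex hull of the anchors, so the existence results necessarily concern bounded workspaces.

To our knowledge the question has not been considered before, but several of the tools are classical. The functional equation is an abelian relation for a web of concentric spheres \cite{PP}, and the case of three centers in the plane appears in the work of Elekes and Szab\'o \cite{ES}. Theorem \ref{thm:poly} is a radial counterpart of the fact that a vanishing sum of continuous ridge functions with distinct directions has polynomial terms \cite{P}. Lemma \ref{lem:ortho} is a form of the identities for Darboux's polyspherical coordinates \cite{D}, written in Egerv\'ary's parameters \cite{E}. We also use the duality between ridge functions and differential operators \cite{LP}, Fischer operators \cite{S}, and the nonuniqueness of the Dirichlet problem for the wave equation \cite{J}. Rational angles and the exponent $r-1$ occur in the different problem of approximation by radial functions; see \cite{AQ} and \cite{M}, respectively.

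\section{Main Results}
We write $\|\cdot\|$ for the Euclidean norm and $\nabla^2U$ for the Hessian matrix of $U$. The dot product is extended bilinearly to $\mathbb C^r$. An \emph{affine dependence} of points $a_1,\dots,a_N$ is a vector $\nu\in\R^N$ with $\sum\nu_i=0$ and $\sum\nu_ia_i=0$.

\subsection{Equations of Motion and the Balance Condition}
Let $r\ge2$, and let the workspace $\Omega\subset\R^r$ be nonempty, open and convex. Let $x\in\Omega$ be the Cartesian position of the base, and let $y$ range over a smooth manifold $Q_2$. We make four assumptions.
\begin{itemize}
\item[H1)] The variables $x$ are cyclic. That is, the Lagrangian is
\[
L=\tfrac12\dot x^TM(y)\dot x+\dot x^TB(y)\dot y+\tfrac12\dot y^TM_2(y)\dot y-V(y),
\]
with smooth coefficients and positive definite kinetic energy.
\item[H2)] All the variables $y$ are actuated, and none of the variables $x$ is.
\item[H3)] The base is tied by $N$ dashpots to distinct anchors $a_1,\dots,a_N\notin\Omega$. Dashpot $i$ has length $\rho_i=\|x-a_i\|$ and exerts the force $-c_i(\rho_i)\dot\rho_i\,(x-a_i)/\rho_i$. Its \emph{rate} $c_i$ is positive and $C^1$ on the interval of lengths attained in $\Omega$.
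\item[H4)] For every $x\in\Omega$, the vectors $x-a_i$ span $\R^r$.
\end{itemize}
A choice of anchors and rates satisfying H3) and H4) is called a \emph{suspension} on $\Omega$. Since the base does not rotate, the offset of an attachment point on the base can be absorbed into $a_i$. Dashpots with the same $a_i$ are counted as one.

Put $s_i(x)=\|x-a_i\|^2$ and define $w_i$ by $c_i(\rho)=\rho^2w_i(\rho^2)$. The equation of motion for $x$ is
\begin{equation}\label{eq:motion}
\dot J=-K(x)\dot x,\qquad J=M(y)\dot x+B(y)\dot y,
\end{equation}
with the positive definite damping matrix
\begin{equation}\label{eq:K}
K(x)=\sum_{i=1}^Nw_i(s_i(x))\,(x-a_i)(x-a_i)^T .
\end{equation}
By H2), any $C^2$ curve $y(t)$ can be imposed; the equation for $y$ only determines the control force. We say that the system \emph{self-recovers} if $x(t)\to x(0)$ for every motion that starts from rest, stays in a compact subset of $\Omega\times Q_2$, and has $\dot y(t)\to0$.

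\begin{lemma}\label{lem:split}
Choose primitives $\phi_i'=w_i$ and $\Phi_i'=\phi_i$, and set
\[
\Theta=\sum\phi_i(s_i),\qquad U=\tfrac14\sum\Phi_i(s_i).
\]
Then, whatever the signs of the $w_i$,
\begin{equation}\label{eq:split}
K=\nabla^2U-\tfrac12\Theta I,\qquad \nabla\Theta=2\sum w_i(s_i)(x-a_i).
\end{equation}
\begin{proof}
Since $\nabla s_i=2(x-a_i)$, we have $\nabla U=\frac12\sum\phi_i(s_i)(x-a_i)$. Differentiating this expression and $\Theta$ gives \eqref{eq:split}.
\end{proof}
\end{lemma}

\begin{theorem}[Criterion for Self-Recovery]\label{thm:criterion}
For a suspension on $\Omega$, the following are equivalent.
\begin{itemize}
\item[(i)] The balance condition holds:
\begin{equation}\label{eq:balance}
\sum_{i=1}^Nw_i(s_i(x))\,(x-a_i)=0\quad\text{for all }x\in\Omega.
\end{equation}
\item[(ii)] $K$ is the Hessian of a function on $\Omega$.
\item[(iii)] Every system with this suspension self-recovers.
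\item[(iv)] Some system with this suspension, for which $B(y_0)$ has rank $r$ at some $y_0$, self-recovers.
\end{itemize}
\begin{proof}
(i)$\Rightarrow$(ii). By \eqref{eq:split}, $\Theta$ is constant. Changing $\phi_1$ by a constant makes $\Theta=0$, and then $K=\nabla^2U$.

(ii)$\Rightarrow$(iii). This is the local form of the theorem of Chang and Jeon \cite{CJ2}, whose argument we recall. Let $K=\nabla^2U$, $x_0=x(0)$ and
\[
W(x)=U(x)-U(x_0)-\nabla U(x_0)\cdot(x-x_0).
\]
By strict convexity, $W>0$ and $\nabla W\ne0$ away from $x_0$. Integrating \eqref{eq:motion} gives $M\dot x+B\dot y=-\nabla W$. Hence $\dot W=-\nabla W^TM^{-1}\nabla W+o(1)$ as $t\to\infty$. Fix $\delta>0$. By compactness, for large $t$ the derivative $\dot W$ lies below a negative constant whenever $W\ge\delta$. Thus $W\to0$, and $x(t)\to x_0$.

(iii)$\Rightarrow$(iv). Take $Q_2=\R^r$ and $L=\frac12\|\dot x+\dot y\|^2+\frac12\|\dot y\|^2$.

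(iv)$\Rightarrow$(i). Suppose that $\nabla\Theta(x_0)\neq0$. Choose a unit circle through the origin, in a plane that contains $\nabla\Theta(x_0)$. Let $\xi:[0,1]\to\R^r$ run smoothly once around it, with $\xi=0$ near both endpoints. For small $\epsilon>0$, set
\[
x(t)=x_0+\epsilon\xi(t),\qquad J(t)=-\int_0^tK(x)\dot x\,dt'=O(\epsilon).
\]
In a chart around $y_0$, let $B^+$ be a smooth right inverse of $B$. Solve $\dot y=B^+(y)(J-M(y)\dot x)$ with $y(0)=y_0$. This gives a solution of \eqref{eq:motion} on $[0,1]$ that starts from rest and has $y-y_0=O(\epsilon)$. By \eqref{eq:split}, $J(1)=\frac12\oint\Theta\,dx$, so
\begin{equation}\label{eq:kick}
\|J(1)\|=\tfrac\pi2\|\nabla\Theta(x_0)\|\,\epsilon^2+O(\epsilon^3).
\end{equation}
In particular $\dot y(1)=O(\epsilon^2)$. Extend $y$ to a $C^2$ curve that has $\dot y=O(\epsilon^2)$ on $[1,2]$ and is constant afterwards, and let $x$ evolve by \eqref{eq:motion}.

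While $x$ stays in a fixed small ball around $x_0$, Gronwall's inequality gives $J,\dot x=O(\epsilon^2)$ on $[1,2]$. For $t\ge2$ we have $\frac{d}{dt}(\dot x^TM\dot x)=-2\dot x^TK\dot x$, so $\dot x$ decays exponentially at a rate independent of $\epsilon$. The path of $x$ after time $1$ therefore has length $O(\epsilon^2)$. It never leaves the ball, and it has a limit $x_\infty$. Since $J\to0$,
\[
J(1)=\int_1^\infty K(x)\dot x\,dt=K(x_0)(x_\infty-x_0)+O(\epsilon^4).
\]
By \eqref{eq:kick}, $x_\infty\ne x_0$ for small $\epsilon$. This contradicts (iv).
\end{proof}
\end{theorem}

A suspension with these properties will be called \emph{self-recovering}. For such a suspension we always normalize the primitives so that $\Theta=0$.

\begin{remark}\label{rem:hull}
By \eqref{eq:balance}, every point of $\Omega$ is a convex combination of the anchors. Hence the workspace of a self-recovering suspension is bounded, and its anchors affinely span $\R^r$.
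\end{remark}

\subsection{Rigidity of the Rates}
Each term of $\Theta$ is invariant under rotations about its own anchor. Rotations about different points do not commute, but their generators differ by translations. We use this to isolate the terms.

\begin{theorem}[Polynomial Rigidity]\label{thm:poly}
In a self-recovering suspension with $N$ dashpots, each $w_i$ is a polynomial of degree at most $N-3$. In particular, no rate $c_i(\rho)=\rho^2w_i(\rho^2)$ is constant.
\begin{proof}
Let $D=N(N-1)/2$ and fix $x_0\in\Omega$. We first show that the distributional derivative $\phi_i^{(D)}$ vanishes near $s_i(x_0)$.

Choose a two-dimensional plane through $x_0$ on which the orthogonal projections of the anchors are distinct and different from $x_0$. Identify it with $\mathbb C$, and call the projections $z_1,\dots,z_N$. On this plane, $s_i=|z-z_i|^2+\text{const}$. We work with distributions on a small disc around $x_0$ that contains no $z_i$. Put $f_i=\phi_i(s_i)$, so that $\sum f_i=0$. With $\partial=\partial/\partial z$ and $\bar\partial=\partial/\partial\bar z$, define
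\[
R=z\partial-\bar z\bar\partial,\qquad S_i=z_i\partial-\bar z_i\bar\partial .
\]
Since $f_i$ is radial about $z_i$, we have $Rf_i=S_if_i$.

For $P$ in the commutative ring $\mathbb C[\partial,\bar\partial]$, let $P'=RP-PR$. Then $(\partial^j\bar\partial^l)'=(l-j)\partial^j\bar\partial^l$, and
\begin{equation}\label{eq:RP}
RPf_i=(P'+S_iP)f_i .
\end{equation}
Define $P_{0i}=1$ and $P_{k+1,i}=P_{ki}'+S_iP_{ki}$. Thus $P_{ki}$ equals $S_i^k$ plus terms of lower order. Applying $R^k$ to $\sum f_i=0$ gives
\[
\sum_{i=1}^NP_{ki}f_i=0,\qquad k=0,\dots,N-1 .
\]
Multiplying by the adjugate matrix, we find that $\mathcal W=\det(P_{ki})$ annihilates every $f_i$. This operator has order $D$, and its leading part is the Vandermonde product $\prod_{i<j}(S_j-S_i)$. The coefficient of $\partial^D$ in $\mathcal W$ is therefore $\prod_{i<j}(z_j-z_i)\ne0$.

By \eqref{eq:RP}, the linear space $\{P:Pf_i=0\}$ is invariant under $P\mapsto P'$. It therefore contains the component of $\mathcal W$ in each eigenspace of this map. The only monomial of order at most $D$ with eigenvalue $-D$ is $\partial^D$. Hence
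\[
0=\partial^Df_i=(\bar z-\bar z_i)^D\,\phi_i^{(D)}(s_i).
\]
The chain rule is valid for distributions here because $s_i$ is a submersion on the disc. So $\phi_i^{(D)}=0$ near $s_i(x_0)$. Since $x_0$ was arbitrary, $\phi_i$ is a polynomial on the interval $s_i(\Omega)$.

It remains to bound the degrees. Let $m\ge1$ be the largest degree of the $\phi_i$, and let $\lambda_i$ be the coefficient of $s^m$ in $\phi_i$. The polynomial identity $\Theta=0$ holds on all of $\mathbb C^r$. For orthonormal $e,e'\in\R^r$, the vector $\zeta=e+\mathrm ie'$ satisfies $\zeta\cdot\zeta=0$, so
\[
s_i(x+t\zeta)=s_i(x)+2t\,\zeta\cdot(x-a_i).
\]
The coefficient of $t^m$ in $\Theta(x+t\zeta)$ gives $\sum\lambda_i(\zeta\cdot x-\zeta\cdot a_i)^m=0$ for all $x$. Equivalently,
\begin{equation}\label{eq:moments}
\sum_{i=1}^N\lambda_i(\zeta\cdot a_i)^j=0,\qquad j=0,\dots,m.
\end{equation}
Choose $\zeta$ so that the numbers $\zeta\cdot a_i$ are distinct. Since $\lambda\ne0$, this Vandermonde system forces $m\le N-2$.
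\end{proof}
\end{theorem}

\subsection{The Smallest Self-Recovering Suspensions}
By an \emph{orthocentric system} we mean the $r+1$ vertices of a nondegenerate simplex in $\R^r$, together with an interior point through which all its altitudes pass. The next lemma is classical in substance \cite{D,E}. We prove it in the form that we need.

\begin{lemma}\label{lem:ortho}
For an orthocentric system $a_1,\dots,a_{r+2}$ there are unique numbers $p_i$ such that
\begin{equation}\label{eq:p}
\|a_i-a_j\|^2=p_i+p_j\qquad(i\ne j).
\end{equation}
They are nonzero, and $(1/p_i)$ spans the space of affine dependences. The functions $b_i(x)=(p_i-s_i(x))/(2p_i)$ satisfy
\begin{equation}\label{eq:bary}
\sum b_i(x)=1,\qquad\sum b_i(x)a_i=x .
\end{equation}
\begin{proof}
Put the interior point $a_{r+2}$ at the origin. The altitude condition says that $a_i\cdot(a_k-a_l)=0$ for distinct $i,k,l\le r+1$. So the products $a_k\cdot a_l$ with $k\ne l$ and $k,l\le r+1$ have a common value, which we call $p_{r+2}$. With $p_k=\|a_k\|^2-p_{r+2}$ for $k\le r+1$, we obtain \eqref{eq:p}. Uniqueness follows by considering any three indices.

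Write $0=\sum_{i\le r+1}\beta_ia_i$ with $\beta_i>0$ and $\sum\beta_i=1$. The dot product with $a_k$ gives $\beta_k\|a_k\|^2+(1-\beta_k)p_{r+2}=0$. Hence $p_{r+2}<0<p_k$ and $\beta_k=-p_{r+2}/p_k$. Thus $(1/p_i)$ is an affine dependence, and the space of these is one-dimensional.

It follows that the terms in $\|x\|^2$ cancel in \eqref{eq:bary}, so both identities are affine in $x$. They hold at each $x=a_k$, because $b_i(a_k)=\delta_{ik}-p_k/(2p_i)$. Hence they hold everywhere.
\end{proof}
\end{lemma}

\begin{theorem}[Minimal Suspensions]\label{thm:min}
A self-recovering suspension has at least $r+2$ dashpots. A suspension with exactly $r+2$ dashpots is self-recovering if and only if its anchors form an orthocentric system and
\begin{equation}\label{eq:rates}
c_i(\rho)=C\rho^2\,\frac{p_i+\tau-\rho^2}{p_i},\qquad i=1,\dots,r+2,
\end{equation}
for some $C>0$ and $\tau\in\R$. Moreover, take any orthocentric system and any interior point $x_0$ of its simplex other than the orthocenter. Then $\tau$ can be chosen so that \eqref{eq:rates} defines a suspension near $x_0$.
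\begin{proof}
For an orthocentric system, \eqref{eq:rates} says that $w_i(s_i)=2Cb_i+C\tau/p_i$. By Lemma \ref{lem:ortho}, the balance condition holds and $\sum w_i(s_i)=2C$. As $\tau$ varies, the vector $(b_i(x_0)+\tau/(2p_i))$ runs through all ways of writing $x_0$ as an affine combination of the anchors. If $x_0$ is interior, one of them has positive entries. This proves sufficiency and the last assertion.

Now take any self-recovering suspension, and let $m$ and $\lambda$ be as in \eqref{eq:moments}. If $m=1$, then $\lambda_i=w_i>0$ for all $i$, which contradicts $\sum\lambda_i=0$. So $m\ge2$. Equations \eqref{eq:moments} with $j\le2$, taken for all orthonormal pairs $e,e'$, say that
\begin{equation}\label{eq:iso}
\sum\lambda_i=0,\qquad\sum\lambda_ia_i=0,\qquad\sum\lambda_ia_ia_i^T=\sigma I
\end{equation}
for some $\sigma\in\R$. The anchors are thus affinely dependent. They affinely span $\R^r$ by Remark \ref{rem:hull}, so $N\ge r+2$.

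Suppose that $N=r+2$. Then every affine dependence is a multiple of $\lambda$. For any $v\in\R^r$, \eqref{eq:iso} gives
\begin{equation}\label{eq:v}
\sum\lambda_i(a_i\cdot v)=0,\qquad\sum\lambda_i(a_i\cdot v)a_i=\sigma v .
\end{equation}
If $\sigma=0$, then $(\lambda_i\,a_i\cdot v)$ is a multiple of $\lambda$ for every $v$. All anchors with $\lambda_i\ne0$ would then coincide, although there are at least two of them. Hence $\sigma\ne0$.

Take $v=a_k-a_l$ with $k\ne l$. By \eqref{eq:v}, the vector with entries $\lambda_i\,a_i\cdot v-\sigma(\delta_{ik}-\delta_{il})$ is an affine dependence. So there is a number $t$ such that
\[
\lambda_i(a_i\cdot v-t)=\sigma(\delta_{ik}-\delta_{il})\quad\text{for all }i.
\]
Since $k$ is arbitrary, no $\lambda_k$ vanishes. The cases $i=k,l$ give \eqref{eq:p} with $p_i=\sigma/\lambda_i$. The other cases give
\begin{equation}\label{eq:perp}
(a_i-a_j)\cdot(a_k-a_l)=0\quad\text{for distinct }i,j,k,l.
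\end{equation}
By \eqref{eq:p} at most one $p_i$ is negative, and since $\sum1/p_i=0$ exactly one is. By $\sum a_i/p_i=0$, the corresponding anchor is a convex combination of the others with positive coefficients. The others therefore form a nondegenerate simplex that contains it in its interior. By \eqref{eq:perp}, it lies on every altitude.

To find the rates, choose $e,e'$ orthogonal to $a_i-a_1$ for all $i\le r-1$. The numbers $\zeta\cdot a_i$ then take at most four values. If $m\ge3$, then \eqref{eq:moments} and cubic interpolation give $\sum\lambda_ig(\zeta\cdot a_i)=0$ for every function $g$. For $g(z)=(\operatorname{Re}z)^2$ this says $\sigma=0$, which is false. So $m=2$, and
\[
w_i(s)=C(p_i-s)/p_i+\nu_i
\]
with $C=-2\sigma\neq0$ and constants $\nu_i$. By \eqref{eq:balance} and \eqref{eq:bary}, $\nu$ is an affine dependence. Hence $\nu_i=C\tau/p_i$ for some $\tau$. Finally, $2C=\sum w_i(s_i)>0$.
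\end{proof}
\end{theorem}

\subsection{Anchors on a Quadric}
Suppose now that the anchors must lie on a given frame, but that their number is free. We introduce an extra variable $h$ and the polynomials
\[
\Pi(x,h)=h-\|x\|^2,\qquad \ell_a(x,h)=h-2a\cdot x .
\]
On the paraboloid $\Pi=0$ we have $\|x-a\|^2=\ell_a+\|a\|^2$. For $A\subset\R^r$, let $\mathcal R(A)$ be the linear span of the powers $\ell_a^j$ with $a\in A$ and $j\ge0$.

\begin{lemma}\label{lem:anchors}
A finite set $A$ is the set of anchors of a self-recovering suspension on some workspace if and only if it affinely spans $\R^r$ and $\mathcal R(A)$ contains a polynomial $\Pi G$ with $G(x,\|x\|^2)\not\equiv0$. The workspace can then be taken to be a neighborhood of any $x_0\notin A$ that is interior to the convex hull of $A$ and has $G(x_0,\|x_0\|^2)\ne0$.
\begin{proof}
The elements of $\mathcal R(A)$ are the sums $F=\sum\phi_i(\ell_{a_i}+\|a_i\|^2)$ with polynomial $\phi_i$. On the paraboloid, $F=\Theta$ and $\partial_hF=\sum w_i(s_i)$, where $w_i=\phi_i'$. So $\Theta\equiv0$ if and only if $F=\Pi G$ for a polynomial $G$, and then $G(x,\|x\|^2)=\sum w_i(s_i(x))$. Necessity now follows from Theorem \ref{thm:poly} and Remark \ref{rem:hull}.

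Conversely, such an $F$ gives polynomials $w_i$ that satisfy \eqref{eq:balance} but need not be positive. Scale them so that $\sum w_i(s_i(x_0))=1$. Write $x_0=\sum\beta_ia_i$ with $\beta_i>0$ and $\sum\beta_i=1$. The numbers $\nu_i=\beta_i-w_i(s_i(x_0))$ form an affine dependence. The polynomials $w_i+\nu_i$ therefore still satisfy \eqref{eq:balance}, and they give positive rates near $x_0$.
\end{proof}
\end{lemma}

Let $f(a)$ be a polynomial on $\R^r$ of degree at most $j$. Define a homogeneous differential operator $f^{[j]}$ by replacing each monomial $a^\alpha$ with $(-\frac12\nabla_x)^\alpha\partial_h^{j-|\alpha|}$. For every polynomial $\psi$ in one variable,
\begin{equation}\label{eq:symbol}
f^{[j]}\psi(\ell_a)=f(a)\,\psi^{(j)}(\ell_a).
\end{equation}
We write $\hat q=q^{[\deg q]}$. Call $q$ a \emph{defining polynomial} if it divides every polynomial that vanishes on its real zero set. An irreducible real polynomial that takes both signs is defining \cite[Theorem 4.5.1]{BCR}. Hence so is a product of non-proportional polynomials of this kind. In particular, every quadratic polynomial that takes both signs is defining.

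The next two lemmas adapt standard arguments from \cite{LP} and \cite{S}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item If no nonzero polynomial of degree at most $d$ vanishes on $A$, then $\mathcal R(A)$ contains every polynomial in $(x,h)$ of degree at most $d$.
\item Let $q$ be a defining polynomial with zero set $A$, and let $d\ge\deg q$. Then $\hat q$ annihilates $\mathcal R(A)$. There is a set $A_d\subset A$ of $\binom{d+r}{r}-\binom{d+r-\deg q}{r}$ points such that $\mathcal R(A_d)$ contains every polynomial of degree at most $d$ annihilated by $\hat q$.
\end{enumerate}
\begin{proof}
The pairing $\langle f,F\rangle=f^{[j]}F$, between polynomials $f(a)$ of degree at most $j$ and forms $F(x,h)$ of degree $j$, is nondegenerate. By \eqref{eq:symbol}, $\langle f,\ell_a^j\rangle=j!f(a)$. So a form $F$ lies in $\mathcal R(A)$ exactly when it pairs to zero with every such $f$ that vanishes on $A$. This proves part 1.

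The first claim of part 2 follows from \eqref{eq:symbol}. On the polynomials of degree at most $d$, choose points of $A$ whose evaluations form a basis for the span of all evaluations at $A$. These points make up $A_d$, and their number is as stated because $q$ is defining. If $f$ has degree at most $j\le d$ and vanishes on $A_d$, then $q$ divides $f$, so $\hat q$ divides $f^{[j]}$. Now apply the criterion above to each homogeneous component of a polynomial annihilated by $\hat q$.
\end{proof}
\end{lemma}

Give each coordinate of $x$ weight $1$ and give $h$ weight $2$. Let $\mathcal P_d$ be the space of polynomials in $(x,h)$ of weight at most $d$.

\begin{lemma}\label{lem:fischer}
Let $q$ have degree $2n$ and leading form $q_{2n}$. Define $\mathcal F_qG=\hat q(\Pi^nG)$. If the equation
\begin{equation}\label{eq:dirichlet}
q_{2n}(\nabla)\bigl[(1-\|x\|^2)^ng(x)\bigr]=0
\end{equation}
has a nonzero polynomial solution $g$, then $\mathcal F_q$ annihilates a nonzero polynomial. Otherwise $\mathcal F_q$ is a bijection of each $\mathcal P_d$.
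\begin{proof}
Multiplication by $\Pi^n$ raises the weight by $2n$. The term $4^{-n}q_{2n}(\nabla_x)$ of $\hat q$ lowers it by $2n$, and all other terms lower it by more. So $\mathcal F_q$ is block triangular on the finite-dimensional space $\mathcal P_d$. It is singular on some $\mathcal P_d$ if and only if $q_{2n}(\nabla_x)(\Pi^nG)=0$ for some $G\neq0$ of pure weight.

Such a $G$ gives the nonzero solution $g=G(\cdot,1)$ of \eqref{eq:dirichlet}. Conversely, the even and odd parts of a solution of \eqref{eq:dirichlet} are solutions. If $g\ne0$ is an even or odd solution of degree $k$, then $G=h^{k/2}g(x/\sqrt h)$ is a polynomial of pure weight with the required property.
\end{proof}
\end{lemma}

\begin{theorem}[Quadric Frames]\label{thm:quadric}
Let $q$ be a polynomial of degree two that takes both signs, with leading form $q_2$. The quadric $\{q=0\}$ contains the anchors of a self-recovering suspension on some workspace if and only if the equation $q_2(\nabla)f=0$ has a nonzero polynomial solution that vanishes on the unit sphere.
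\begin{proof}
By Lemma \ref{lem:fischer} with $n=1$, the second condition holds exactly when $\hat q$ annihilates a nonzero multiple $F$ of $\Pi$. A self-recovering suspension anchored on the quadric provides such an $F$, by Lemmas \ref{lem:anchors} and \ref{lem:dual}.

Conversely, given such an $F$, write $F=\Pi^jG$ with $G$ not divisible by $\Pi$. The symbol of $\hat q$ takes the value $q(x)$ at $\nabla\Pi=(-2x,1)$. If $j\ge2$, then
\[
0=\hat qF\equiv j(j-1)\,q(x)\,\Pi^{j-2}G\pmod{\Pi^{j-1}}.
\]
This forces $q(x)G(x,\|x\|^2)\equiv0$, which is impossible. So $j=1$. By Lemma \ref{lem:dual}, $F\in\mathcal R(A)$ for a finite subset $A$ of the quadric. The quadric lies in no hyperplane because $q$ is defining, so we may enlarge $A$ until it affinely spans $\R^r$. Lemma \ref{lem:anchors} completes the proof.
\end{proof}
\end{theorem}

\begin{corollary}[Ellipsoids and Conics]\label{cor:conic}
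Let $q$ be as in Theorem \ref{thm:quadric}.
\begin{enumerate}
\item If $q_2$ is semidefinite, no self-recovering suspension has all its anchors on $\{q=0\}$. This covers ellipsoids, elliptic paraboloids (parabolas if $r=2$) and pairs of parallel hyperplanes.
\item Let $r=2$ and let $q_2$ be indefinite, so that $\{q=0\}$ is a hyperbola or a pair of crossing lines. It contains the anchors of a self-recovering suspension on some workspace if and only if the angle $\alpha$ between its asymptotic directions is a rational multiple of $\pi$.
\end{enumerate}
\begin{proof}
Let $f$ be a polynomial solution of $q_2(\nabla)f=0$ that vanishes on the unit sphere. Integration by parts gives $\int_{\|x\|<1}q_2(\nabla f)\,dx=0$. If $q_2$ is semidefinite, then $f$ is constant in some fixed direction, so $f=0$. This proves part 1.

For part 2, let $e,e'$ be unit vectors along the asymptotes. The polynomial solutions of $q_2(\nabla)f=0$ are $f=g_1(e\cdot x)-g_2(e'\cdot x)$, and the boundary condition is $g_1(\cos\theta)=g_2(\cos(\theta-\alpha))$. This function of $\theta$ is even about both $0$ and $\alpha$, so it has periods $2\alpha$ and $2\pi$. If $\alpha/\pi$ is irrational, it is constant, and $f=0$. If $k\alpha\in\pi\mathbb Z$ for some $k\ge1$, then
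\[
f=T_k(e\cdot x)-\cos(k\alpha)\,T_k(e'\cdot x)
\]
is a nonzero solution, where $T_k$ is the Chebyshev polynomial.
\end{proof}
\end{corollary}

\subsection{Choice of Dashpots for a Prescribed Damping Matrix}
By Theorems \ref{thm:criterion} and \ref{thm:poly}, a Hessian produced by a suspension has polynomial entries. Locally, this and positive definiteness are the only restrictions.

\begin{theorem}[Realization]\label{thm:univ}
Let $U$ be a $C^2$ function near $x_0$ with $\nabla^2U(x_0)$ positive definite. There is a suspension on some neighborhood of $x_0$ with $K=\nabla^2U$ if and only if $U$ is a polynomial near $x_0$. If $\deg U\le d$, where $d\ge4$, then one can take
\begin{equation}\label{eq:upper}
N\le\binom{d+r}{r}-\binom{d+r-4}{r}+\binom{r+4}{4}+2r .
\end{equation}
For almost every such polynomial $U$, every realization near $x_0$ has
\begin{equation}\label{eq:lower}
N\ge\frac{1}{d+r}\left[\binom{d+r}{r}-r-1\right].
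\end{equation}
For fixed $r$, both bounds have order $d^{r-1}$.
\begin{proof}
Necessity was noted above. For sufficiency, let $U$ be a polynomial of degree at most $d$. Translate so that $x_0=0$, and put $K_0=\nabla^2U(0)$.

Let $q(a)=(\|a\|^2-1)(\|a\|^2-4)$, which is a defining polynomial. Equation \eqref{eq:dirichlet} reads $\Delta^2f=0$ with $f=(1-\|x\|^2)^2g$. Integrating by parts twice gives $\int_{\|x\|<1}(\Delta f)^2dx=0$. So $f$ is harmonic and vanishes on the sphere, whence $f=0$. Since $\hat qU\in\mathcal P_{d-4}$, Lemma \ref{lem:fischer} provides $G\in\mathcal P_{d-4}$ with $\hat q(4U+\Pi^2G)=0$. The degree of a polynomial is at most its weight, so Lemma \ref{lem:dual} gives
\[
4U+\Pi^2G\in\mathcal R(A_d).
\]
Choose a set $A'$ of $\binom{r+4}{4}$ nonzero points on which no nonzero polynomial of degree at most four vanishes. Then $\Pi^2\in\mathcal R(A')$.

Next we add at most $2r$ anchors and find weights $\beta_i>0$ with
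\begin{equation}\label{eq:beta}
\sum\beta_ia_i=0,\qquad\sum\beta_ia_ia_i^T=K_0 .
\end{equation}
Give each point of $E=A_d\cup A'$ a small weight $\epsilon$. Let $v_1,\dots,v_r$ be the columns of the positive square root of $K_0-\epsilon\sum_{a\in E}aa^T$. Define $\eta_j=O(\epsilon)$ by $\sum\eta_jv_j=-\epsilon\sum_{a\in E}a$, and give the points $\pm v_j$ the weights $(1\pm\eta_j)/2$. Weights at coinciding points are added. This gives \eqref{eq:beta}, with nonzero anchors whose number satisfies \eqref{eq:upper}.

Choose the constant $\gamma$ so that $\Psi=4U+\Pi^2(G+\gamma)$ satisfies $\partial_h^2\Psi(0,0)=\sum\beta_i$. By construction,
\[
\Psi=\sum\Phi_i(\ell_{a_i}+\|a_i\|^2)
\]
for some polynomials $\Phi_i$. Put $\phi_i=\Phi_i'$ and $w_i=\Phi_i''$. Restricting $\Psi$ and $\partial_h\Psi$ to the paraboloid gives $\frac14\sum\Phi_i(s_i)=U$ and $\Theta=0$. By Lemma \ref{lem:split}, the matrix \eqref{eq:K} equals $\nabla^2U$, and \eqref{eq:balance} holds.

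It remains to make the rates positive. Let $\nu_i=\beta_i-w_i(s_i(0))$. The choice of $\gamma$ gives $\sum\nu_i=0$. Comparing \eqref{eq:beta} with \eqref{eq:balance} and \eqref{eq:K} at $x=0$ gives $\sum\nu_ia_i=0$ and $\sum\nu_ia_ia_i^T=0$. Hence $\sum\nu_i(x-a_i)(x-a_i)^T=0$ for all $x$. Replacing $w_i$ by $w_i+\nu_i$ therefore leaves $K$ unchanged, and makes every rate positive near $x=0$.

For the lower bound, take any realization with $N$ dashpots. By Theorem \ref{thm:criterion} and Lemma \ref{lem:split}, $U$ equals $\frac14\sum\Phi_i(s_i)$ up to an affine function. Its Taylor coefficients at $x_0$ of orders $2,\dots,d$ number $\binom{d+r}{r}-r-1$. They are polynomial functions of the $N(r+d)$ parameters $a_i$ and $\Phi_i^{(j)}(s_i(x_0))$, $1\le j\le d$. If \eqref{eq:lower} fails, the image of this polynomial map has measure zero.
\end{proof}
\end{theorem}

\section{Examples}
We illustrate the results with two planar designs, identifying $x\in\R^2$ with $z\in\mathbb C$.

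\subsection{A Pendulum Base on Four Dashpots}
The first example of \cite{CJ2} is a block that slides in a plane and carries a pendulum driven by a gimbal. If the pendulum has mass $m_p$ and length $l$, then
\[
B=m_pl\begin{pmatrix}-\cos\theta_1\cos\theta_2&\sin\theta_1\sin\theta_2\\0&\cos\theta_2\end{pmatrix}.
\]
This matrix is invertible at $\theta_1=\theta_2=0$. So when the block is damped by a suspension, it self-recovers exactly when \eqref{eq:balance} holds.

The obvious design places $N\ge3$ dashpots of constant rate $1/N$ at the $N$th roots of unity. Then $\Theta=\frac2N\log|z^N-1|$. On compact subsets of the unit disc this tends to zero geometrically as $N\to\infty$, but it is never constant. By Corollary \ref{cor:conic}, no choice of positive rates or of positions on the circle makes the recovery exact.

Take instead the three cube roots of unity together with $a_4=0$. This is an orthocentric system with $p_1=p_2=p_3=\frac32$ and $p_4=-\frac12$. With $C=\frac32$ and $\tau=\frac12$, formula \eqref{eq:rates} gives
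\[
c_1(\rho)=c_2(\rho)=c_3(\rho)=\rho^2(2-\rho^2),\qquad c_4(\rho)=3\rho^4 .
\]
The damping matrix is the Hessian of
\[
U=\tfrac34|z|^2+\tfrac14\operatorname{Re}z^3-\tfrac38|z|^4 .
\]
The block self-recovers in every convex workspace that avoids $a_4$ and on which $\rho_1,\rho_2,\rho_3<\sqrt2$.

\subsection{Anchors on Two Rails}
Let two straight rails cross at the origin, with unit directions $e,e'$ at an angle of $60^\circ$. Put $\xi=e\cdot x$ and $\eta=e'\cdot x$. Then $\xi^2-\xi\eta+\eta^2=\frac34\|x\|^2$, and so
\[
(4\xi^3-3h\xi)+(4\eta^3-3h\eta)=-3(\xi+\eta)\,\Pi .
\]
The first bracket is a cubic polynomial in $(\xi,h)$, so it lies in $\mathcal R(A)$ for any set $A$ of four points on the first rail. The same holds for the second bracket and the second rail. By Lemma \ref{lem:anchors}, the seven anchors
\[
0,\ e,\ 2e,\ 3e,\ e',\ 2e',\ 3e'
\]
carry a self-recovering suspension near any interior point of their convex hull, since $\xi+\eta>0$ there. If the angle is changed to one radian, about $57.3^\circ$, then by Corollary \ref{cor:conic} no suspension anchored on the rails is self-recovering, however many dashpots it has.

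\section{Conclusion and Future Work}
For a translating base on finitely many pivoted dashpots, with actuators that couple to every direction, the Hessian condition of Chang and Jeon is necessary as well as sufficient for self-recovery. It can be met on bounded workspaces, but only with polynomial rates and at least $r+2$ dashpots. The minimal designs are the orthocentric ones. With enough dashpots, every polynomial Hessian can be realized near a point where it is positive definite.

Two questions remain open. Theorem \ref{thm:univ} does not control the size of the workspace, and we do not know which polynomials can be realized on a prescribed one. We also do not know the least number of dashpots on a hyperbola whose asymptotes meet at the angle $\pi j/k$, as a function of $k$.

\end{document}
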